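# When does Chentsov's theorem hold within a single exponential family?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dowty showed that the Fisher information metric on an exponential family is determined, up to scale, by invariance under IID extensions and canonical sufficient statistics, together with a continuity condition at the normal distribution. We ask for which families the invariance conditions suffice on their own. We prove that, among regular exponential families of all orders, these are exactly the normal location families and the one-parameter Poisson, gamma and compound Poisson–gamma families. We then impose the data-processing inequality for all Markov kernels between IID extensions, and show that this adds no one-parameter family to the list: every other such family carries infinitely many linearly independent smooth metrics that obey it. For norms in place of Riemannian metrics, the data-processing inequality gives the same list in every order.

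## 1. Introduction

Chentsov's theorem justifies the use of the Fisher information metric by showing that, apart from its multiples, no other metric is compatible with the basic operations of statistics. The original theorem concerns metrics given simultaneously on all finite probability simplices [7, 9]. Ay, Jost, Lê and Schwachhöfer extended it to general sample spaces [1] and to tensors of all orders [19]. Bauer, Bruveris and Michor proved a version for smooth densities on a compact manifold [5], and Nagaoka proved one for the cotangent bundle [17]. Lê [13] obtained the Fisher metric from monotonicity and a continuity assumption. Matsumoto [15] dispensed with inner products by assuming monotonicity, additivity under independent and identically distributed (IID) extensions, and asymptotic continuity. All of these results need the metric to be given on a large class of distributions.

Dowty [10] found a version which starts from one exponential family $\mathcal M$. His metrics live on $\mathcal M$, its IID extensions and their natural exponential families, and they are invariant under the maps between these models. He also assumes a weak form of continuity along sequences that converge to the normal distribution. Through the central limit theorem, this assumption allows tangent vectors at different points to be compared.

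The normal distribution usually belongs to none of these models, so the continuity assumption brings in an object from outside the family. This suggests a question which does not seem to have been considered: *for which exponential families do the exact transformations among the family's own IID extensions already determine the Fisher metric?*

In this paper, we answer the question for regular families of every order (Theorem 1 in Section 6). The continuity assumption can be omitted precisely for the normal location families and for three kinds of one-parameter Tweedie family. One might hope to recover other families by requiring that no Markov kernel between IID extensions increases lengths. We show that this recovers no further family of order one, and no further family of any order if lengths are measured by norms (Theorem 2 in Section 7).

The closest earlier results concern the symmetries of exponential families. The one-parameter families that are reproduced by convolution and affine maps were classified by Bar-Lev and Enis [3] and Bar-Lev and Casalis [2]; see also [11, Ch. 4]. Casalis [8] studied multivariate families that are invariant under a group. The positive half of our theorem is a short consequence of the known Tweedie symmetries. Most of the work lies in the converse, and especially in controlling all Markov kernels, for all pairs of sample sizes, with one smooth metric. For this we use cumulant generating functions, which also govern the exact large-sample comparison of experiments with two parameter values [16].

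Sections 2 and 3 fix the notation and the conditions on the metrics. Section 4 studies a ratio of cumulants, and Section 5 uses it to perturb the Fisher metric. The two theorems are proved in Sections 6 and 7. Section 8 summarises the argument informally and says what is left open.

## 2. Exponential families and their derived families

### 2.1 Notation

Let $\mu$ be a measure on a Borel subset $\mathcal X$ of a Euclidean space. Let $T:\mathcal X\to\mathbb R^d$ be measurable and not almost everywhere confined to a hyperplane. Put
$$\psi(\theta)=\log\int e^{\theta\cdot T}d\mu,\qquad \Theta=\{\theta\in\mathbb R^d:\psi(\theta)<\infty\},\qquad P_\theta=e^{\theta\cdot T-\psi(\theta)}\mu .$$
As in [10], all families $\mathcal M=\{P_\theta:\theta\in\Theta\}$ are assumed to be *regular*, meaning that $\Theta$ is non-empty and open. The number $d$ is the *order* of $\mathcal M$.

We use the following standard facts [4]. The set $\Theta$ is convex, $\psi$ is analytic on it, the Hessian $\Sigma_\theta$ of $\psi$ is positive definite, and $\nabla\psi$ is a diffeomorphism onto its image. By Fatou's lemma,
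$$\psi(\theta)\to\infty\quad\text{as $\theta$ tends to a boundary point of }\Theta. \tag{1}$$
Restricting $\psi$ to a line or plane that meets $\Theta$ gives a regular family of order 1 or 2.

The IID extension $\mathcal M^n$ consists of the product measures $P_\theta^n$. Its natural exponential family $\mathcal N_n$ consists of the laws $Q_{n,\theta}$ of $T_n=(T(X_1)+\dots+T(X_n))/n$. We identify each of these models with $\Theta$.

For a tangent vector $u=(\theta,a)\in\Theta\times\mathbb R^d$, let $\kappa_j(u)$ be the $j$th derivative of $t\mapsto\psi(\theta+ta)$ at $0$. The Fisher metric $g^F$ of $\mathcal M$ is given by
$$|u|^2=g^F(u,u)=\kappa_2(u)=a^T\Sigma_\theta a .$$
A *metric* always means a smooth Riemannian metric.

### 2.2 Normal and Tweedie families

Choosing another canonical sufficient statistic and dominating measure changes $\theta$ by an affine map and adds an affine function to $\psi$. Up to these changes, we call $\mathcal M$ *normal* if $\psi(\theta)=\theta\cdot\theta/2$ on $\mathbb R^d$. We call it *Tweedie* if $d=1$ and $\psi$ is one of
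$$e^\theta\ \text{ on }\mathbb R,\qquad -\nu\log(-\theta)\ \text{ on }(-\infty,0),\qquad (-\theta)^{-\nu}\ \text{ on }(-\infty,0), \tag{2}$$
where $\nu>0$. These are the Poisson family, the gamma families of known shape and the compound Poisson–gamma families. Their variance functions are powers with exponents in $[1,2]$. The other non-normal families on the Tweedie scale are not regular.

## 3. Invariance and monotonicity conditions

### 3.1 Invariance

Given a metric $g$ on $\mathcal M$, assumptions (A1) and (A2) of [10] say that $\mathcal M^n$ and $\mathcal N_n$ carry the metric $ng$. Assumption (A3) regards a tangent vector to $\mathcal N_n$ as a pair, consisting of a probability measure on $\mathbb R^d$ and its derivative, which is a signed measure. It has two parts.

- The norms on all the $\mathcal N_n$ are restrictions of one function $H$ of such pairs, and $H$ is unchanged when a pair is pushed forward by an invertible affine map.
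- The function $H$ is defined, and satisfies a weak continuity condition, at the standard normal distribution.

We call $g$ *invariant* if all of these assumptions hold except possibly the last part.

Let $\Gamma$ be the group of invertible affine maps $\gamma(\theta)=A\theta+b$ such that $\gamma\Theta=\Theta$ and $\gamma^*g^F=r(\gamma)g^F$ for some constant $r(\gamma)>0$. The second condition reads
$$A^T\Sigma_{\gamma\theta}A=r(\gamma)\Sigma_\theta\qquad(\theta\in\Theta), \tag{3}$$
and is equivalent to $\psi\circ\gamma-r(\gamma)\psi$ being affine. Since $\Theta$ is the interior of its closure, $\Gamma$ is a closed subgroup of the affine group. The map $r$ is a continuous homomorphism.

**Lemma 1.** *A metric $g$ is invariant if and only if $\gamma^*g=r(\gamma)g$ for every $\gamma\in\Gamma$ with $r(\gamma)$ rational.*

*Proof.* Let $L(y)=My+c$ be an invertible affine map. By comparing moment generating functions, $L_*Q_{n,\theta}=Q_{m,\phi}$ if and only if
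$$m[\psi(\phi+s/m)-\psi(\phi)]=s\cdot c+n[\psi(\theta+M^Ts/n)-\psi(\theta)]\qquad(s\in\mathbb R^d). \tag{4}$$
If (4) holds, define $\gamma(\theta+M^Ts/n)=\phi+s/m$. Then $\gamma\Theta=\Theta$ and $m\psi\circ\gamma-n\psi$ is affine, so $\gamma\in\Gamma$ and $r(\gamma)=n/m$. It also follows that (4) holds with any pair $(\xi,\gamma\xi)$ in place of $(\theta,\phi)$. Thus
$$L_*Q_{n,\xi}=Q_{m,\gamma\xi}\qquad(\xi\in\Theta). \tag{5}$$
Conversely, every $\gamma\in\Gamma$ with $r(\gamma)=n/m$ satisfies (5), with $M^T=(n/m)A^{-1}$ and a suitable $c$.

So an invertible affine map can carry the vector $u$ on $\mathcal N_n$ to the vector $v$ on $\mathcal N_m$ exactly when $v=\gamma_*u$ for such a $\gamma$. A function $H$ can be defined consistently on all affine images of these vectors if and only if $m\,g(v,v)=n\,g(u,u)$ in every such case. ∎

### 3.2 Monotonicity

Let $\mathcal M$ and $\widetilde{\mathcal M}$ be regular families. A *morphism of type $(n,m)$* is a map $f:\Theta\to\widetilde\Theta$ for which a single Markov kernel takes $P^n_\theta$ to $\widetilde P^m_{f(\theta)}$ for every $\theta$. Lemma 2 below shows that $f$ is smooth. We call a metric $g$ on $\mathcal M$ *monotone* if
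$$m\,f^*g\le n\,g$$
for all $n,m\geq 1$ and all morphisms $f$ of type $(n,m)$ from $\mathcal M$ to itself.

Define the *profile* of a tangent vector $u=(\theta,a)$ to be the function $k_u:\mathbb R\to[0,\infty]$ given by
$$k_u(t)=\frac2{t^2}\big[\psi(\theta+ta)-\psi(\theta)-t\,a\cdot\nabla\psi(\theta)\big],\qquad k_u(0)=|u|^2 .$$
Thus $t^2k_u(t)/2$ is the cumulant generating function of the score in the direction $u$. For $b\ne0$ we have
$$k_{bu}(t)=b^2k_u(bt),\qquad k_u(t)=\kappa_2(u)+\tfrac13\kappa_3(u)t+\tfrac1{12}\kappa_4(u)t^2+O(t^3). \tag{6}$$

**Lemma 2.** *A morphism $f$ of type $(n,m)$ is smooth, and $m\,k_{f_*u}\le n\,k_u$ for every tangent vector $u$.*

*Proof.* Let $X$ and $Y$ be the input and output of the kernel, and let $S$ and $\widetilde S$ be the sums of their canonical statistics. The pair $(X,Y)$ has density $e^{\theta\cdot S-n\psi(\theta)}$ with respect to a fixed measure. Since $\widetilde S$ is integrable for every $\theta\in\Theta$, its expectation $m\nabla\widetilde\psi(f(\theta))$ is smooth in $\theta$. Hence $f$ is smooth.

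Write $u=(\theta,a)$ and $f_*u=(f(\theta),\tilde a)$. For bounded measurable $F$, differentiate $E_\theta F(Y)$ in the direction $a$, once using the law of $(X,Y)$ and once using the law of $Y$. This gives the classical identity
$$\tilde a\cdot(\widetilde S-E_\theta\widetilde S)=E_\theta[\,a\cdot(S-E_\theta S)\mid Y\,].$$
Jensen's inequality for $x\mapsto e^{tx}$ proves the inequality for $t\neq0$. The case $t=0$ follows by continuity. ∎

### 3.3 Remarks on the conditions

**Remark 1.** Monotone metrics are invariant. Indeed, suppose that $\gamma\in\Gamma$ and $r(\gamma)=n/m$. Compute $T_n$, apply the map $L$ in (5), and draw a sample of size $m$ conditionally on $T_m$ taking the resulting value. By sufficiency this kernel does not depend on $\theta$. So $\gamma$ is a morphism of type $(n,m)$, and likewise $\gamma^{-1}$ is one of type $(m,n)$. The two inequalities give the equality in Lemma 1.

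**Remark 2.** Taking $t=0$ in Lemma 2 shows that $g^F$ is monotone. The lemma applies equally to $\sup_tk_u(t)$, which is the sub-Gaussian variance proxy of the score. For a coin with success probability $p$ and $a=1$, this supremum is the Kearns–Saul constant $(2p-1)/(2\theta)$, where $\theta=\log(p/(1-p))$ [6, 12]. So the Bernoulli family carries the two monotone, real-analytic metrics
$$g^F=\frac{d\theta^2}{4\cosh^2(\theta/2)}\qquad\text{and}\qquad\frac{\tanh(\theta/2)}{2\theta}\,d\theta^2 .$$
This construction does not work in general. For the geometric family, for example, every non-zero vector has $\sup k_u=\infty$ and $\inf k_u=0$.

## 4. A ratio of cumulants

For tangent vectors with $\kappa_3(u)\ne0$, put
$$J(u)=\kappa_2(u)\kappa_4(u)/\kappa_3(u)^2 .$$

**Lemma 3.** *If $\mathcal M$ is neither normal nor Tweedie then $J$ takes at least two values on $\mathcal M$.*

*Proof.* If $\kappa_3$ vanishes identically then $\psi$ is quadratic, and $\mathcal M$ is normal by (1). So $J$ is defined on a non-empty open set. Suppose that it equals a constant $c$ there. By analyticity,
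$$\kappa_2\kappa_4=c\,\kappa_3^2\quad\text{on all tangent vectors.} \tag{7}$$

*Claim 1: A non-normal family of order 1 that satisfies (7) is Tweedie, and $c\ge1$.* This is the usual calculation for power variance functions. The function $v=\psi''$ satisfies $vv''=c(v')^2$, so $v'=bv^c$ for a constant $b\ne0$. If $c=1$ then $v=Ce^{b\theta}$, and (1) gives the Poisson family.

If $c\ne1$ then $v^{1-c}$ is a non-constant affine function. After an affine change of $\theta$ we have $\Theta\subseteq(-\infty,0)$ and $v=C(-\theta)^{-\nu-2}$, where $\nu+2=1/(c-1)$. Condition (1) forces $\Theta=(-\infty,0)$ and $\nu\ge0$. This gives the other two cases of (2), with $c>1$.

*Claim 2: No non-normal family of order at least 2 satisfies (7).* By restricting to a plane that contains a vector with $\kappa_3\neq0$, we may assume that $d=2$. Claim 1, applied to the line of that vector, shows that $c\ne0$. At each base-point, $\kappa_2$ is a positive definite binary quadratic form, so it is an irreducible real polynomial. By (7), it divides the cubic form $\kappa_3$.

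Choose coordinates $\theta=(x,y)$ centred at a point where $\kappa_3\not\equiv0$, and normalise so that $\psi(0)=0$, $\nabla\psi(0)=0$ and $\Sigma_0=I$. After a rotation, $\kappa_3$ at the origin in the direction $(x,y)$ equals $\lambda y(x^2+y^2)$, with $\lambda\ne0$.

Let $V$ be the solution near $0$ of $VV''=c(V')^2$ with $V(0)=1$ and $V'(0)=\lambda$. As functions of $t$, both $\frac{d^2}{dt^2}\psi(tx,ty)$ and $(x^2+y^2)V(ty)$ solve this differential equation, and they have the same initial data. They therefore agree, and integrating twice gives
$$\psi(x,y)=(x^2+y^2)\,q(y)$$
near the origin, where $q(0)=1/2$ and $q'(0)=\lambda/6$.

At a nearby base-point $(x,y)$, in the direction $(a,b)$, this formula gives
$$\kappa_2=2q\,a^2+4xq'\,ab+(\cdots)b^2,\qquad \kappa_3=6q'\,a^2b+6xq''\,ab^2+(\cdots)b^3 .$$
The linear form $\kappa_3/\kappa_2$ must be $3q'b/q$. Comparing the coefficients of $ab^2$ gives $qq''=2(q')^2$, which says that $1/q$ is affine. So, with $\ell=\lambda/3\neq0$,
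$$\psi(x,y)=\frac{x^2+y^2}{2(1-\ell y)} .$$
By analyticity and (1), this holds throughout $\Theta$, and $\Theta$ is the half-plane $\ell y<1$.

It remains to see that no measure has this function as its $\psi$. Let $(U_1,U_2)$ be the canonical statistic. Under the parameter $(0,y)$, the variable $U_1$ is normal with mean $0$ and variance $1/(1-\ell y)$. Hence, whenever $\ell y<1$,
$$\log E_0\,e^{y(U_2-\ell U_1^2/2)}=\psi(0,y)+\log E_{(0,y)}e^{-\ell yU_1^2/2}=\psi(0,y)+\tfrac12\log(1-\ell y).$$
The left-hand side is convex in $y$. The right-hand side has second derivative
$$(1-\ell y)^{-3}-\tfrac12\ell^2(1-\ell y)^{-2},$$
which is negative when $1-\ell y>2/\ell^2$. This contradiction proves the claim and the lemma. ∎

## 5. Monotone perturbations of the Fisher metric

We now show that any difference in the values of $J$ can be detected by a length function which no morphism increases. This function is defined on all regular families at once.

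**Proposition 4.** *Let $u_1$ and $u_2$ be tangent vectors to regular exponential families, with $J(u_1)<J(u_2)$. Then there are a constant $\eta>0$ and a function $\omega$ with values in $[0,1]$, defined on the non-zero tangent vectors of all regular exponential families, such that:*

1. *$\omega(bu)=\omega(u)$ for all $b\ne0$;*
2. *$\omega(u_1)\ge3/4$, and $\omega\le1/4$ on a neighbourhood of $u_2$;*
3. *if $f$ is a morphism of type $(n,m)$ between any two families and $v=f_*u\ne0$, then*
$$\eta\,[\omega(u)-\omega(v)]\le\log\frac{n|u|^2}{m|v|^2}\,; \tag{8}$$
4. *$\omega$ is smooth on every family of order 1.*

*Proof.* For $u\ne0$, write $\hat k_u=k_u/|u|^2$. Then $\hat k_{bu}(t)=\hat k_u(bt)$. Since $J$ and the conclusions are unaffected by rescaling $u_1$ and $u_2$, we may assume that $\kappa_3(u_i)=3\kappa_2(u_i)$. By (6), the functions $k_i=\hat k_{u_i}$ then satisfy
$$k_i(t)=1+t+\tfrac34J(u_i)t^2+O(t^3). \tag{9}$$

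Fix a smooth, even probability density $\chi$ supported in $\{1\le|s|\le2\}$. For a Borel function $k:\mathbb R\to[0,\infty]$ and a bounded Borel function $F$ on $[0,\infty]$, put
$$F[k](t)=\int F(k(ts))\,\chi(s)\,ds\qquad(t>0).$$
We choose three smooth functions $\sigma$, $\alpha$ and $\beta$, in that order.

First take $\lambda$ with $\frac34J(u_1)<\lambda<\frac34J(u_2)$. Let $\sigma$ be non-decreasing on $[0,\infty]$, constant on $[2,\infty]$, and equal to $(x-1)-\lambda(x-1)^2$ near $x=1$. Since $\chi$ is even, (9) gives
$$\sigma[k_i](t)=\big(\tfrac34J(u_i)-\lambda\big)\,t^2\int s^2\chi(s)\,ds+O(t^3).$$
So for small $t>0$ this is negative when $i=1$ and positive when $i=2$.

Next choose $t_1>0$ so small that $k_1$ is finite on $[-2t_1,2t_1]$, that $k_1<1$ on $[-2t_1,0)$, and that $\sigma[k_1]<0$ on $(0,t_1]$. The values of $k_1$ on $[-2t_1,-t_1/2]$ are bounded away from $1$. We can therefore choose a non-increasing $\alpha\ge0$ on $[0,\infty]$ which vanishes on a neighbourhood of $[1,\infty]$ and satisfies
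$$\int_{t_1/2}^{t_1}\alpha[k_1](t)\,\frac{dt}t>2. \tag{10}$$

Finally choose $t_2>0$ so small that the values of $k_2$ on $[-2t_2,2t_2]$ are finite and lie in the interior of $\{\alpha=0\}$, and that $\sigma[k_2]>0$ on $(0,t_2]$. Choose a non-decreasing $\beta\ge0$ on $\mathbb R$ which vanishes on a neighbourhood of $(-\infty,0]$ and satisfies
$$\int_{t_2/2}^{t_2}\beta(\sigma[k_2](t))\,\frac{dt}t>2. \tag{11}$$

Let $\varepsilon>0$ be so small that $\alpha$ and $\beta\circ\sigma$ vanish on $[e^{-4\varepsilon},e^{4\varepsilon}]$. Call $k$ *admissible* if it is continuous at $0$ and $|\log k(0)|\le3\varepsilon$. For admissible $k$, the two rates
$$\rho_1(t)=\alpha[k](t),\qquad \rho_2(t)=\beta(\sigma[k](t))$$
are bounded and vanish for small $t$. Let $e_1$ and $e_2$ be independent standard exponential variables. Let $\tau_i\in(0,\infty]$ be the first time $t$ at which $\int_0^t\rho_i(s)\,ds/s$ reaches $e_i$, and define
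$$W(k)=\Pr(\tau_1<\tau_2)=\int_0^\infty\rho_1(t)\,e^{-\Lambda(t)}\,\frac{dt}t,\qquad \Lambda(t)=\int_0^t(\rho_1+\rho_2)(s)\,\frac{ds}s. \tag{12}$$

Increasing $k$ decreases $\rho_1$ and increases $\rho_2$, so $W$ is non-increasing in $k$. Replacing $k(t)$ by $k(bt)$ divides both times by $|b|$, so it leaves $W$ unchanged.

Let $w$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, and set
$$\omega(u)=\int W(e^z\hat k_u)\,w(z)\,dz,\qquad \eta=\min\{\varepsilon,\ 1/\|w'\|_{L^1}\}. \tag{13}$$
Then $0\le\omega\le1$ and property 1 holds.

*Claim 1: Property 2 holds if $\varepsilon$ is small enough.* Suppose that an admissible $k$ is sufficiently close to $k_1$, uniformly on $[-2t_1,2t_1]$. Then $\rho_2=0$ on $(0,t_1]$ and (10) holds for $k$. Hence
$$W(k)\ge\Pr(\tau_1\le t_1)\ge1-e^{-2}>3/4 .$$
Suppose instead that $k$ is sufficiently close to $k_2$, uniformly on $[-2t_2,2t_2]$. Then $\rho_1=0$ on $(0,t_2]$ and (11) holds for $k$. Hence
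$$W(k)\le\Pr(\tau_2>t_2)\le e^{-2}<1/4 .$$
The closeness required does not depend on $\varepsilon$. For small $\varepsilon$ and $|z|\le\varepsilon$, the first case therefore covers $e^zk_1$, and the second covers $e^z\hat k_u$ for all $u$ near $u_2$.

*Claim 2: Property 3 holds.* Let $\ell$ be the right-hand side of (8). By Lemma 2, $\ell\ge0$ and $\hat k_v\le e^\ell\hat k_u$. If $\ell\ge\varepsilon$ then (8) holds because $\eta\le\varepsilon$. If $\ell<\varepsilon$ then all the functions below are admissible, and
$$\omega(v)\ge\int W(e^{z+\ell}\hat k_u)\,w(z)\,dz=\int W(e^z\hat k_u)\,w(z-\ell)\,dz\ge\omega(u)-\ell\,\|w'\|_{L^1}.$$
This gives (8).

Property 4 is proved in the Appendix by differentiating under the integral signs. ∎

## 6. The main theorem

**Theorem 1.** *Let $\mathcal M$ be a regular exponential family of order $d$.*

*(a) If $\mathcal M$ is normal or Tweedie then every invariant metric on $\mathcal M$, and hence every monotone metric, is a constant multiple of $g^F$.*

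*(b) If $\mathcal M$ is neither normal nor Tweedie then it has an invariant metric which is not a constant multiple of $g^F$.*

*(c) If $\mathcal M$ is neither normal nor Tweedie and $d=1$, then it has infinitely many linearly independent monotone metrics.*

*Proof.* For (a), suppose first that $\mathcal M$ is normal. The Euclidean motions belong to $\Gamma$, have $r=1$, and act transitively on the vectors with $|u|=1$. So the result follows from Lemma 1.

In the three cases of (2), $\Gamma$ contains, respectively,
$$\theta\mapsto\theta+\log b\ \ (r=b),\qquad \theta\mapsto b\theta\ \ (r=1),\qquad \theta\mapsto b\theta\ \ (r=b^{-\nu}) \tag{14}$$
for all $b>0$. In each case the maps with rational $r$ have a dense orbit. By Lemma 1 the continuous function $g/g^F$ is constant on this orbit, so it is constant.

For (c), Lemma 3 provides tangent vectors to $\mathcal M$ with $J(u_1)<J(u_2)$. Take $\eta$ and $\omega$ from Proposition 4. As $d=1$, we may regard $\omega$ as a smooth function on $\Theta$. The right-hand side of (8) is non-negative, so the metrics
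$$e^{-s\omega}g^F\qquad(0\le s\le\eta)$$
are all monotone. They are linearly independent, because $\omega$ takes every value in $[1/4,3/4]$. By Remark 1, this also proves (b) when $d=1$.

It remains to prove (b) when $d\ge2$. Suppose, for a contradiction, that $\mathcal M$ is not normal and that its only invariant metrics are the multiples of $g^F$. We use the basic facts on proper actions and homogeneous spaces in [14, Ch. 21].

*Claim 1: $\Gamma$ acts properly on $\Theta$.* Suppose that $\theta_j\to\theta$ and $\gamma_j\theta_j\to\phi$ in $\Theta$. We must find a convergent subsequence of $(\gamma_j)$. Let $A_j$ be the linear part of $\gamma_j$, and let $r_j=r(\gamma_j)$. By (3) at $\theta_j$, the matrices $A_j/\sqrt{r_j}$ and their inverses are bounded. Pass to a subsequence along which they converge to an invertible matrix $B$, and along which $r_j$ converges in $[0,\infty]$.

If $r_j\to0$ then $A_j\to0$, so $\gamma_j\xi\to\phi$ for every $\xi\in\Theta$. Then (3) gives $\Sigma_\xi=B^T\Sigma_\phi B$ for all $\xi$, so $\mathcal M$ is normal, contrary to assumption. The same argument for $\gamma_j^{-1}$ excludes $r_j\to\infty$. Hence $\gamma_j$ converges to an invertible affine map, which lies in the closed group $\Gamma$.

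*Claim 2: $\Gamma$ acts transitively.* Orbits are closed by Claim 1. If there is more than one, choose a smooth function $\zeta\ge0$, not identically zero, whose support is compact and misses some orbit. Put
$$\bar\zeta(\theta)=\int_\Gamma\zeta(\gamma\theta)\,d\gamma,$$
using right Haar measure. By properness, $\bar\zeta$ is finite and smooth. It is $\Gamma$-invariant, and it vanishes on one orbit but not everywhere. So $(1+\bar\zeta)g^F$ is an invariant metric which is not a constant multiple of $g^F$, a contradiction.

Fix $\theta_0\in\Theta$. Its stabiliser $\Gamma_0$ is compact, so $r=1$ on $\Gamma_0$. Moreover $\Theta$ is diffeomorphic to $\Gamma/\Gamma_0$.

*Claim 3: $\Gamma_0$ acts irreducibly on the tangent space at $\theta_0$.* Suppose that it preserves a proper non-zero subspace. Doubling $g^F$ on this subspace, and leaving it unchanged on the orthogonal complement, gives a $\Gamma_0$-invariant inner product $g_0$ which is not proportional to $g^F$. The formula
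$$g(\gamma_*u,\gamma_*u)=r(\gamma)\,g_0(u,u)$$
then defines a smooth invariant metric on $\Theta$, again a contradiction.

Since $d\ge2$, it follows that $\Gamma_0$ fixes no non-zero vector or covector at $\theta_0$.

*Claim 4: $\det\Sigma_\theta$ is constant and $\Theta=\mathbb R^d$.* By (3), the differential of $\log\det\Sigma_\theta$ is a $\Gamma$-invariant one-form. It vanishes at $\theta_0$ by Claim 3, and so everywhere by Claim 2.

If $\Theta$ were bounded then $\Gamma$ would fix its centroid, contradicting Claim 2. So the convex cone
$$C=\{a:\theta_0+ta\in\Theta\text{ for all }t\ge0\}$$
contains a non-zero vector. This cone is $\Gamma_0$-invariant, so by Claim 3 it spans $\mathbb R^d$ and has an interior point. The average of that point over $\Gamma_0$ is an interior point of $C$ fixed by $\Gamma_0$, and must be $0$. Hence $C=\mathbb R^d$, which proves the claim.

The Jörgens–Calabi–Pogorelov theorem [18] states that a smooth convex function on $\mathbb R^d$ whose Hessian determinant is a positive constant is a quadratic polynomial. By Claim 4 it applies to $\psi$, so $\mathcal M$ is normal. This contradiction completes the proof. ∎

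**Remark 3.** The metrics in part (c) are restrictions of rules defined on every regular family of order 1, and these rules are monotone under morphisms between different families. So uniqueness cannot be restored by adding other one-parameter families, even the normal one. Taking $s$ small makes the ratio to the Fisher metric uniformly as close to $1$ as we wish.

**Remark 4.** Proposition 4 also limits exact conversions between samples. If $J(u_1)<J(u_2)$ and a morphism of type $(n,m)$ sends $u_1$ to a multiple $v$ of $u_2$, then
$$m|v|^2\le e^{-\eta/2}\,n|u_1|^2 .$$
So at least a fixed fraction of the Fisher information is lost, however large $n$ and $m$ are.

## 7. Extension to norms

Dowty's argument uses only the homogeneity of the norm of $g$, so it is natural to drop the inner product here too. A *norm on $\mathcal M$* is a function $h$ that restricts to a norm on each tangent space. We assume no regularity in the base-point. We call $h$ *monotone* if $m\,h(f_*u)^2\le n\,h(u)^2$ for all tangent vectors $u$ and all morphisms $f$ of type $(n,m)$ from $\mathcal M$ to itself.

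**Theorem 2.** *Let $\mathcal M$ be a regular exponential family of any order. Every monotone norm on $\mathcal M$ is a constant multiple of the Fisher norm if and only if $\mathcal M$ is normal or Tweedie.*

*Proof.* For normal families, Remark 1 and the proof of Theorem 1(a) apply unchanged.

Suppose that $\mathcal M$ is Tweedie. Let $\gamma$ be one of the maps (14), write $r=r(\gamma)$, and take $n>mr$. The family is infinitely divisible. So $nT_n$ is distributed as a sum $Y+Y'$ of independent variables from the natural exponential families of $mr\psi$ and $(n-mr)\psi$, both with parameter $\theta$. The conditional law of $Y$ given $Y+Y'$ does not depend on $\theta$. Since $m\psi\circ\gamma-mr\psi$ is affine, a fixed affine image of $Y$ has law $Q_{m,\gamma\theta}$. As in Remark 1, $\gamma$ is therefore a morphism of type $(n,m)$.

Letting $n/m$ decrease to $r$ gives $h(\gamma_*u)^2\le r\,h(u)^2$ for any monotone norm $h$. The same inequality for $\gamma^{-1}$ gives equality. The maps (14) act transitively on $\Theta$, so $h(u)/|u|$ is constant.

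Now suppose that $\mathcal M$ is neither normal nor Tweedie. Apply Proposition 4 to vectors $u_1,u_2$ supplied by Lemma 3. Put $G(u)=e^{-\eta\omega(u)}|u|^2$, with $G(0)=0$, and define
$$h(u)=\inf\Big\{\sum_iG(v_i)^{1/2}:\ u=\sum_iv_i\Big\},$$
where the sums are finite and lie in one tangent space. This is a norm, with $e^{-\eta/2}|u|\le h(u)\le|u|$. It is monotone by (8), because $f_*$ is linear on each tangent space.

Suppose that $h(u)=c|u|$ for all $u$. Since $h^2\le G$, evaluating at $u_1$ gives $c^2\le e^{-3\eta/4}$. At the base-point of $u_2$, the unit ball of $h$ is the convex hull of the closure of the bounded set $\{G\le1\}$. This ball is an ellipsoid, so each of its boundary points is extreme and lies in that closure. In particular, there are vectors $v_j\to u_2/(c|u_2|)$ with $G(v_j)\le1$. For large $j$ we have $\omega(v_j)\le1/4$, and so $c^2\ge e^{-\eta/4}$. This is a contradiction. ∎

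**Remark 5.** When $d\ge2$, norms cannot be replaced by Riemannian metrics in Theorem 2. A variant of Chentsov's classical argument shows this for the family of all positive distributions $p$ on a finite set with at least three points.

Let $K_{i,q}$ be the kernel which keeps the outcome $i$ and replaces any other outcome by a draw from $q$ conditioned to avoid $i$. Then $K_{i,p}$ fixes $p$. Its differential there is the Fisher-orthogonal projection onto the line of the vector $v_i$ with score $1_{\{i\}}-p_i$. A contractive projection is orthogonal, so $v_i$ is an eigenvector, relative to $g^F$, of any monotone metric $g$. The $v_i$ span the tangent space and no two are Fisher-orthogonal, so $g=c(p)g^F$.

If $p_i=q_i$ then $K_{i,q}$ and $K_{i,p}$ exchange the vectors $v_i$ at $p$ and $q$, which have equal Fisher lengths. So $c(p)=c(q)$. Any two distributions are joined by a chain of such pairs, and hence $c$ is constant.

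## 8. Discussion

A uniqueness theorem for a metric needs a way to compare any two tangent vectors. In a normal or Tweedie family, changes of sample size and affine maps of the sufficient statistic provide this. In every other family there are two vectors with different values of $J$. Their normalised profiles then leave the value $1$ along curves of different shapes, and no rescaling of the argument removes the difference. The race between the two clocks in (12) detects it. A Markov kernel can only lower the profile of a sample, so any change in the race that would lengthen a vector comes with a loss of Fisher information that outweighs it.

This also explains the role of the continuity assumption in [10]. The normalised profile of a sum of $n$ scores divided by $\sqrt n$ is $\hat k_u(t/\sqrt n)$, which tends to the constant profile of the normal distribution. The function $\omega$ is unchanged along this sequence, so it retains information about the original distribution which the limit has lost. Dowty's assumption forbids this, and Theorem 1 identifies exactly the families for which it can be omitted.

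Two questions remain open, both for $d\ge2$. We have not classified the families whose only monotone *Riemannian* metrics are the multiples of the Fisher metric; Remark 5 shows that this class contains non-normal families. Nor have we shown that the norms constructed in Theorem 2 can be made continuous in the base-point.

## Appendix. Smoothness of $\omega$ in order one

We prove property 4 of Proposition 4. Write $k_\theta$ for the profile of $(\theta,1)$. A change of variable in (13) gives
$$\omega(\theta,1)=\int W(e^zk_\theta)\,w(z+\log\psi''(\theta))\,dz. \tag{15}$$
Fix $\theta_0\in\Theta$. Let $I\subset\Theta$ be a compact interval around $\theta_0$ on which $|\log\psi''(\theta)-\log\psi''(\theta_0)|\le\varepsilon$, and let
$$Z=\{z:|z+\log\psi''(\theta_0)|\le2\varepsilon\}.$$
For $\theta\in I$, only $z\in Z$ contributes to (15), and $e^zk_\theta$ is then admissible. It suffices to show that $W(e^zk_\theta)$ is smooth in $\theta$, with each derivative bounded on $I\times Z$.

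The function $k_\theta(t)$ is jointly continuous near $t=0$. So there is $t_0>0$ such that the rates $\rho_1,\rho_2$ of $e^zk_\theta$ vanish for all $t\le t_0$ and $(\theta,z)\in I\times Z$. Below, $C_j$ denotes constants that are independent of $\theta\in I$, $z\in Z$ and $t\ge t_0$.

Let $F$ be $\alpha$ or $\sigma$, and put $R(\theta,\phi)=k_\theta(\phi-\theta)$. Then
$$F[e^zk_\theta](t)=\int F(e^zR(\theta,\phi))\,\chi\Big(\frac{\phi-\theta}t\Big)\,\frac{d\phi}t. \tag{16}$$
If $\phi\notin\Theta$ then $R=\infty$, and the first factor does not depend on $\theta$. If $\phi\in\Theta$ and $\phi\neq\theta$ then
$$\partial_\theta R=\frac{2(R-\psi''(\theta))}{\phi-\theta}.$$
By induction, $|\partial_\theta^jR|\le C_j(1+R)/|\phi-\theta|$ for $j\ge1$ and $|\phi-\theta|\ge t_0$. Since $F$ is constant on $[2,\infty]$, it follows that
$$|\partial_\theta^jF(e^zR)|\le C_j/|\phi-\theta| .$$
The second factor in (16) is supported where $t\le|\phi-\theta|\le2t$, and each of its $\theta$-derivatives is $O(1/t)$. So (16) is smooth in $\theta$, and
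$$|\partial_\theta^j\rho_1(t)|+|\partial_\theta^j\rho_2(t)|\le C_j/t\qquad(j\ge1). \tag{17}$$

Integrating (17) against $dt/t$ gives $|\partial_\theta^j\Lambda(t)|\le C_j$ for $j\ge1$. Therefore
$$\big|\partial_\theta^j\big(\rho_1e^{-\Lambda}\big)\big|\le C_j\,(\rho_1+1/t)\,e^{-\Lambda}\qquad(j\ge0).$$
By the bounds on the first derivatives of $\rho_1$ and $\Lambda$, we may evaluate the right-hand side at $\theta_0$ instead of $\theta$, after enlarging $C_j$. The resulting majorant does not depend on $\theta$. Its integral against $dt/t$ over $[t_0,\infty)$ is at most $C_j(1+1/t_0)$, because $W\le1$. So (12) may be differentiated under the integral sign any number of times, with the required bounds. ∎
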